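\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Mobility in Age-Based Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends updates to $n$ nodes that gossip over a connected graph and exchange positions at random times. Earlier work showed in examples that such exchanges lower the average version age. We show that they can also raise it, and we find by how much. On the complete binary tree, letting neighbors exchange at a large constant rate raises the average version age from $\Theta(\log n)$ to $\exp(\Theta(\sqrt{\log n}))$. Our main theorem says that this is the worst case. On every connected graph of bounded degree, exchanges between neighbors, at arbitrary and possibly $n$-dependent rates, multiply the version age of each position by at most $\exp(O(\sqrt{\log n}))$. The bound remains true when non-neighbors also exchange, provided that the rate of every such exchange is at least a constant times the gossip rate. If, in addition, the total exchange rate at each position is bounded, then the version age is determined up to the same factor by the growth of balls in the graph of gossip and exchange links. The condition on non-neighbors cannot be dropped: slow exchanges between distant positions can raise the average version age of a tree of maximum degree three from $O(\log n)$ to $\Omega(n^{1/10})$.
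\end{abstract}

\section{Introduction}
Fleets of vehicles, drones and robots act on information that goes out of date quickly, and they often obtain it from one another rather than from its source. Their members also move. A moving node carries its information with it, so it is tempting to regard motion as free communication, and to regard a static design as a safe estimate of how the moving network will perform. In this paper, we ask how far this view can be trusted.

Freshness is commonly measured by the age of information \cite{kaul}, or by the version age \cite{yates}, which counts the source updates that a node has missed. For static gossip networks, \cite{yates} derives recursive equations for the version age and finds logarithmic scaling in the fully connected network. \cite{buyukates} and \cite{grid} treat the ring and the grid. \cite{mm} identifies the age with a first passage time and determines it, on every graph of bounded degree, from the growth of balls. \cite{survey} surveys the area.

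Much less is known when nodes move. \cite{su} introduces the model studied here, in which nodes exchange positions at Poisson times. It extends the recursive equations to this model and shows that mobility can greatly reduce the age of a disconnected network. In its three-node examples, one position becomes staler, but the network average improves. \cite{hasan} studies contact mobility, which acts as a set of extra gossip links and therefore never hurts. \cite{switch} and \cite{drone} consider switching topologies and delivery by a drone. Exchange mobility differs from contact mobility because a node that carries an update to a new position also removes it from the old one. To our knowledge, no comparison between the mobile and the static age was known for general graphs in this model.

In this work, we give such a comparison and show that it is tight. For connected gossip graphs of bounded degree, with exchanges between neighbors at any rates, the largest factor by which mobility can increase the version age is $\exp(\Theta(\sqrt{\log n}))$. This factor exceeds every power of $\log n$ and is smaller than every power of $n$. The upper bound (Theorem~\ref{thm:main}) holds for each position and for any division of the source rate among the positions. It also permits exchanges between non-neighbors if they are not too slow, and it credits them as additional links. The lower bound (Theorem~\ref{thm:tree}) holds for the network average on the binary tree, with one constant exchange rate. If slow exchanges between non-neighbors are allowed, then the loss can be polynomial (Theorem~\ref{thm:poly}).

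The process behind the age is Richardson's growth model with stirring. \cite{mms} proves a shape theorem for it on $\mathbb Z^d$ when stirring is slow relative to growth. It also shows that fast stirring on an infinite regular tree drives the infection away from every fixed vertex. \cite{besse} finds a related effect in a deterministic epidemic model on trees. Our lower bound starts from this effect and quantifies the return of the infection from the leaves of a finite tree. The scale $\exp(\Theta(\sqrt{\log n}))$, and the time-doubling recursion behind it, are known from long-range growth at the critical exponent \cite{cd,hf}. Our upper bound has to extract a long-range structure from an arbitrary network. One of its steps, Lemma~\ref{lem:graph}, is an analogue for general networks of the distance bounds for critical long-range percolation on $\mathbb Z^d$ at high intensity \cite{baumler}.

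\section{System Model}
We use the model of \cite{su}. The set of positions is $\cN$, with $|\cN|=n\ge3$, and each position holds one node. The gossip graph $G=(\cN,E)$ is undirected and \emph{connected}, and $\Delta\ge2$ is any upper bound on its degrees. All the following Poisson processes are independent.

The source obtains a new version at rate $\lambda_e$. It sends its version to position $j$ at rate $\lambda_{0j}\ge0$, where $\sum_j\lambda_{0j}=\lambda$. We write $\lambda_0(S)=\sum_{j\in S}\lambda_{0j}$, and we call the source \emph{uniform} if $\lambda_{0j}=\lambda/n$ for all $j$. Position $i$ sends its version to each neighbor $j$ at rate $\lambda_{ij}=\lambda/\deg(i)$, and the receiver keeps the newer version. For non-neighbors, $\lambda_{ij}=0$. The nodes at positions $i$ and $j$ trade places at rate $\lambda^m_{ij}=\lambda^m_{ji}\in[0,\infty)$.

We call the mobility \emph{local} if only neighbors exchange. We call it \emph{admissible} if
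\begin{align}
\lambda^m_{ij}=0\quad\text{or}\quad\lambda^m_{ij}\ge\lambda/\Delta\qquad\text{for every pair }ij\notin E.
\end{align}
Local mobility is always admissible, since the rates on $E$ are unrestricted. Slower exchanges between non-neighbors can be admitted by choosing a larger $\Delta$.

Let $X_i(t)$ be the number of versions by which position $i$ lags the source. Put $v_S=\lim_{t\to\infty}\E\min_{i\in S}X_i(t)$ and $v_i=v_{\{i\}}$. The average version age is $\bar v=\frac1n\sum_iv_i$. It is also the average over nodes. We write $v_i^{\rm st}$ and $\bar v^{\rm st}$ for the same quantities with all exchange rates set to zero.

Let $G^+$ be the graph obtained from $G$ by adding every pair with a positive exchange rate, and let $\cB_i(r)$ be the ball of radius $r$ around $i$ in $G^+$. We define
\begin{align}
\rho_i=\min_{r=0,1,2,\ldots}\left(r+\frac{\lambda}{\lambda_0(\cB_i(r))}\right)\ge1,\qquad
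\Lambda=\max_i\sum_j(\lambda_{ji}+\lambda^m_{ij})\ge\lambda .
\end{align}
Logarithms are natural and $\ell=\log n$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Dual Characterization of the Network}\label{sec:dual}
Let $\xi^S_t$ be the Markov chain on subsets of $\cN$ that starts at $S$ and has the following transitions. From a set $A$, it moves to $A\cup\{j\}$ at rate $\sum_{i\in A}\lambda_{ji}$ for $j\notin A$. It moves to $(A\setminus\{i\})\cup\{j\}$ at rate $\lambda^m_{ij}$ for $i\in A$ and $j\notin A$. This chain traces backward in time the positions whose information reaches $S$. We call its members \emph{infected}.

Suppose that the chain is terminated at rate $\lambda_0(A)$ while in state $A$. The recursive equations for $v_S$ in \cite[Sec.~III]{su} are exactly the first-step equations for $\lambda_e$ times the mean time to termination. They have a unique solution, because $G$ is connected and so termination is certain. Hence
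\begin{align}\label{eq:dual}
v_S=\lambda_e\int_0^\infty\E\exp\Big(-\int_0^t\lambda_0(\xi^S_u)\,du\Big)dt .
\end{align}
Without mobility, this is the duality of \cite{mm}. By the usual coupling with common exchange times, $\xi_t^S$ increases with $S$ and with the gossip rates.

When all links have the same gossip rate in both directions, we construct $\xi$ from undirected Poisson clocks: gossip clocks on the links and exchange clocks on the pairs. A \emph{path} moves forward in time. It must cross a pair containing its position when the exchange clock of that pair rings. It may cross a link containing its position when a gossip clock of that link rings. Then $\xi^A_t$ is the set of endpoints at time $t$ of paths that start in $A$ at time $0$. A reversed path is again a path, so
\begin{align}\label{eq:sym}
\pi_t(A,B):=\PP(\xi^A_t\cap B\neq\emptyset)=\pi_t(B,A).
\end{align}

We can now state the main result.

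\begin{theorem}\label{thm:main}
Let $G$ be connected with degrees at most $\Delta$, let the source rates be arbitrary, and let the mobility be admissible. Then every position $i$ satisfies
\begin{align}\label{eq:main}
\frac{\lambda_e}{30\Lambda}\,\rho_i\le v_i\le\Delta^Ce^{C\sqrt{\log n}}\,\frac{\lambda_e}{\lambda}\,\rho_i .
\end{align}
Consequently,
\begin{align}\label{eq:price}
v_i\le\Delta^Ce^{C\sqrt{\log n}}\,v_i^{\rm st}.
\end{align}
\end{theorem}

The upper bound in \eqref{eq:main} is proved in Section~\ref{sec:general}. The lower bound is a path count, as in \cite{mm}. Put $r=\lceil\rho_i/2\rceil$ and $t=\rho_i/(12\Lambda)$. To leave $\cB_i(r-1)$ by time $t$, the chain needs $r$ successive gossip or exchange events along a walk from $i$. This has probability at most $(\Lambda t)^r/r!\le(e/6)^r\le1/2$. The definition of $\rho_i$ gives $\lambda_0(\cB_i(r-1))\le2\lambda/\rho_i$. Thus \eqref{eq:dual} gives $v_i\ge\frac12e^{-1/6}\lambda_et\ge\lambda_e\rho_i/(30\Lambda)$.

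To deduce \eqref{eq:price}, apply this lower bound to the static network. There $\Lambda\le\Delta\lambda$, and the value of $\rho_i$ is at least its value in the mobile network.

\section{Binary Tree with Local Mobility}\label{sec:tree}
In this section, we show that the factor in \eqref{eq:price} is needed.

\begin{theorem}\label{thm:tree}
Let $G$ be the complete binary tree with a uniform source. Let the two ends of each link exchange at rate $\mu\lambda$, where $\mu\ge25$ is a constant, and let there be no other exchanges. Then
\begin{align}
\bar v^{\rm st}=\frac{\lambda_e}{\lambda}\,\Theta(\log n),\qquad \bar v=\frac{\lambda_e}{\lambda}\,e^{\Theta(\sqrt{\log n})}.
\end{align}
\end{theorem}

\begin{IEEEproof}
For bounded degree and a uniform source, \cite[Thm.~1]{mm} gives
\begin{align}\label{eq:static}
v_i^{\rm st}=\frac{\lambda_e}{\lambda}\,\Theta\big(\min\{r: r\,|\{j:\mathrm{dist}_G(i,j)\le r\}|\ge n\}\big).
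\end{align}
This proves the first claim. The upper bound on $\bar v$ then follows from \eqref{eq:price}.

For the lower bound, set $\lambda=1$ and raise all gossip rates to $1$, which only enlarges $\xi$. The clocks on a link then have total rate $b=\mu+1$. Leaves have height $0$ and the root has height $H$.

\emph{Paths that avoid the leaves.} The expected number of such paths from $(x,0)$ to $(y,u)$ is $e^{u\mathcal K}(x,y)$. Here $\mathcal K$ is the matrix $b\,\mathrm{Adj}-\mu\,\mathrm{diag}(\deg)$, restricted to the non-leaves. Let $W$ be the diagonal matrix with entries $e^{\pm\mathrm{height}/10}$, for either sign. The symmetric part of $W\mathcal KW^{-1}$ is $b\cosh(1/10)\mathrm{Adj}-\mu\,\mathrm{diag}(\deg)$.

For a parent $i$ and a child $j$, use $2f_if_j\le f_i^2/\sqrt2+\sqrt2f_j^2$. The resulting coefficient of $f_i^2$ is at most $2\sqrt2\,b\cosh(1/10)-3\mu\le-1$ away from the root, and at most $\sqrt2\,b\cosh(1/10)-2\mu\le-1$ at the root. So $\|We^{u\mathcal K}W^{-1}\|_2\le e^{-u}$. Let $\mathcal G=\int_0^\infty e^{u\mathcal K}du$. Its block between heights $h$ and $h'$ therefore satisfies
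\begin{align}\label{eq:block}
\|\mathcal G_{h,h'}\|_2\le e^{-|h-h'|/10}.
\end{align}

\emph{Returns from the leaves.} Let $y$ have height $h<H$. Let $q_h(u)$ be the probability that some path from $(y,0)$ to $(y,u)$ stays in the subtree of $y$ and visits a leaf. Put $Q_h(t)=\int_0^tq_h(u)\,du\le t$. We claim that, for integers $d\ge0$ with $h+1+d<H$,
\begin{align}\label{eq:double}
2b^2Q_h(t)\le\tfrac12\quad\Longrightarrow\quad Q_{h+1+d}(2t)\le16b^2t\,e^{-d/5}.
\end{align}
A \emph{dive} is a maximal part of a path that lies in a subtree of height $h$ and visits a leaf. A path counted by $q_{h+1+d}$ consists of $m\ge1$ dives and $m+1$ leaf-avoiding segments. Each dive begins and ends with a ring on the link above its subtree.

We take a union bound over these $2m$ rings, using the Mecke formula for Poisson processes. The parts between the rings occupy disjoint time intervals, so their probabilities multiply. A vertex of height $h+1$ has two children, so a dive from it of duration $u$ has weight $2b^2q_h(u)\,du$. We integrate the durations of the leaf-avoiding segments over $[0,\infty)$ and sum over their endpoints. This gives a diagonal entry of $\mathcal G_{h+1+d,h+1}\,\mathcal G_{h+1,h+1}^{m-1}\,\mathcal G_{h+1,h+1+d}$, which is at most $e^{-d/5}$ by \eqref{eq:block}. If the total duration is at most $2t$, then all dives except the longest last at most $t$. Hence
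\begin{align}
Q_{h+1+d}(2t)\le e^{-d/5}\sum_{m\ge1}(2b^2)^m\,m\,(2t)\,Q_h(t)^{m-1},
\end{align}
and \eqref{eq:double} follows.

Put $t_j=2^j/(4b^2)$, $h_0=0$ and $h_{j+1}=h_j+1+\lceil5\log(64b^4t_j)\rceil$. By induction, $2b^2Q_{h_j}(t_j)\le1/2$ as long as $h_j<H$. Since $h_j=\Theta(j^2)$, the largest $j$ with $h_j\le H/4$ gives a height $h=h_j$ and a time $t=t_j=e^{\Theta(\sqrt{\log n})}$.

\emph{Confinement.} Start $\xi$ at a leaf $x$, and let $z$ be the ancestor of $x$ at height $h'=\lfloor H/2\rfloor$. A path that reaches $z$ by time $t$ must first leave the subtree of height $h$ that contains $x$. It then makes $m\ge0$ dives, separated by leaf-avoiding segments, and finally crosses from a child of $z$ to $z$. The same union bound shows that this has probability at most
\begin{align}
bt\cdot\sum_{m\ge0}2^{-m}\cdot e^{-(h'-h-2)/10}\cdot2b=o(1).
\end{align}
So, with probability $1-o(1)$, we have $|\xi^x_u|\le2\sqrt n$ for all $u\le t$. Then \eqref{eq:dual} gives $v_x\ge(1-o(1))\lambda_et$. More than half of the positions are leaves, which completes the proof.
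\end{IEEEproof}

\section{A Tree with Slow Long-Range Exchanges}
Next, we show that Theorem~\ref{thm:main} fails without admissibility.

\begin{theorem}\label{thm:poly}
For infinitely many $n$, there are a tree of maximum degree three and exchange rates on it such that, with a uniform source, $\bar v^{\rm st}=\frac{\lambda_e}{\lambda}O(\log n)$ and $\bar v=\frac{\lambda_e}{\lambda}\Omega(n^{1/10})$.
\end{theorem}

\begin{IEEEproof}
Set $\lambda=1$ and $a=2^k$, with $k$ large. Take a complete binary tree of height $10k$ and attach a line of $2a^5$ positions to its root. Then $n=\Theta(a^{10})$. By \eqref{eq:static}, the static age is $O(\lambda_e\log n)$ in the binary tree and $O(\lambda_ea^5)$ on the line. So its average is $O(\lambda_e\log n)$.

Call the $a$ positions at depth $k$ \emph{hubs}. Each hub exchanges at rate $a^{-4}$ with each of the $a^5$ positions in the far half of the line. Start $\xi$ at a position $x$ strictly below a hub $z$, and put $t=a/100$. We stop the chain at time $t$, or earlier if one of the following happens:
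\begin{enumerate}
\item the parent of $z$ becomes infected;
\item an exchange occurs at an infected position of the line;
\item more than $a^5$ positions of the line are infected.
\end{enumerate}
Until we stop, $\xi$ lies in the union of the line and the subtree of $z$. This set has at most $2n/a$ positions.

Gossip infects any given position at rate at most $1$, and $z$ exchanges at total rate $a$. So $z$ is infected for a mean time of at most $t/a$, and event 1 has probability at most $1/100$. The mean number of infections carried from $z$ to the line is at most $t$. Each starts an interval that grows at rate at most $2$. So the mean number of infected line positions is at most $3t^2$. Each of them exchanges at total rate at most $a^{-3}$. Events 2 and 3 therefore have probabilities at most $3t^3/a^3$ and $3t^2/a^5$.

With probability at least $1/2$, we do not stop early. Then \eqref{eq:dual} gives $v_x\ge\frac12e^{-2t/a}\lambda_et=\Omega(\lambda_en^{1/10})$. A fraction $1-o(1)$ of the positions lies strictly below a hub.
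\end{IEEEproof}

\section{General Connected Network with Admissible Mobility}\label{sec:general}
In this section, we prove the upper bound in \eqref{eq:main}. The difficulty is that an infected position need not stay infected. We first find positions, called \emph{anchors}, that are very likely to be infected again at a prescribed later time. We show that a moving node cannot avoid the anchors for long. The traffic between anchors simulates a static random graph, and we bound distances in this graph. Finally, we control the damage done when the simulation fails.

\subsection{Tracks}
We lower all gossip rates to $\lambda/\Delta$, which can only increase \eqref{eq:dual}. We measure time in units of $2\Delta/\lambda$. Each link now has gossip rate $2$, which we realize by a red and a blue clock of rate $1$. Until $\xi_t=\cN$, its size grows at rate at least $2$.

A \emph{track} is a path that crosses at every red ring and at no blue ring. The $n$ tracks occupy distinct positions at all times. An infected track stays infected. A blue ring between an infected and an uninfected track infects the latter. Each track is a random walk with symmetric rates $a_{ij}=2\Delta\lambda^m_{ij}/\lambda+\one\{ij\in E\}$. By admissibility,
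\begin{align}\label{eq:elliptic}
a_{ij}\ge1\quad\text{on every edge of }G^+ .
\end{align}

Let $\cL$ be the generator of this walk, let $P_t=e^{t\cL}$, and let $\cE(f)=-\langle f,\cL f\rangle=\sum_{\{i,j\}}a_{ij}(f_i-f_j)^2$. We write $p(A)=\sum_{x\in A}p(x)$ and $P_t(A,B)=\sum_{x\in A,y\in B}P_t(x,y)$. The matrix $P_t$ is symmetric, stochastic and positive semidefinite. By the spectral theorem, $P_t(A,A)$ is nonincreasing in $t$, and $\langle f,(I-P_t)f\rangle\le t\,\cE(f)$.

We use Liggett's comparison between symmetric exclusion and independent walks \cite[Prop.~VIII.1.7]{liggett}. For $f\ge0$, it says that the mean product of $f$ over the time-$t$ positions of the tracks from $A$ is at most $\prod_{x\in A}P_tf(x)$. These positions belong to $\xi^A_t$. Taking $f=1-\theta\one_B$ with $0\le\theta\le1$, we obtain
\begin{align}\label{eq:liggett}
\E(1-\theta)^{|\xi_t^A\cap B|}\le e^{-\theta P_t(A,B)},\qquad\text{and in particular}\qquad\pi_t(A,B)\ge1-e^{-P_t(A,B)} .
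\end{align}

\subsection{Amplification}
The first lemma says that a sparse infected set multiplies its weight by $N$, if the weight has been smoothed by the walk. The error does not depend on the exchange rates.

\begin{lemma}\label{lem:amp}
Let $S\ne\emptyset$, $t>0$ and $p=P_t\one_S$. Let $s\ge1$, and let $N$ be an integer with $1\le N\le n/2$. Let $B$ be a random set, independent of the clocks, with $\PP(y\in B)\le\theta$ and $\PP(y,y'\in B)\le\theta\theta'$ for all $y\ne y'$. Then
\begin{align}
\E\big(Np(B)-p(\xi^B_s)\big)^+\le\theta|S|\,\kappa(N,\theta'),\quad\text{where}\quad
\kappa(N,\theta')=Ne^{-s/(2N)}+6\Delta N^2\theta'+42\Delta^2N^2\ell\sqrt{s/t}.
\end{align}
\end{lemma}

\begin{IEEEproof}
For $D\subseteq\cN$, let $\partial D$ be its edge boundary in $G$, and put $\chi(D)=|\partial D|+2\Delta P_s(D,D^c)$.

\emph{Step 1: the level sets of $p$ have small boundary.} Fix $x$ and a function $f$ with $|f|\le1$. The function $F(z)=\langle f,e^{z\cL}\one_x\rangle$ is bounded by $\sqrt n$ for $\mathrm{Re}\,z\ge0$, and by $1$ for real $z\ge0$. The three-lines theorem gives $|F(e^w)|\le n^{|\mathrm{Im}\,w|/\pi}$ for $|\mathrm{Im}\,w|\le\pi/2$. Cauchy's estimate on the circle of radius $1/\ell$ around $\log t$ then gives $|tF'(t)|\le2\ell$. Hence $\|\cL p\|_1\le2\ell|S|/t$.

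Let $q=p+1/n$. Then $|\log q|\le\ell$ and $q(\cN)\le2|S|$. Since $4(\sqrt u-\sqrt{u'})^2\le(u-u')\log(u/u')$, we have
\begin{align}
\cE(\sqrt q)\le-\tfrac14\langle\cL p,\log q\rangle\le\ell^2|S|/t .
\end{align}
Write $p_i-p_j=(\sqrt{q_i}-\sqrt{q_j})(\sqrt{q_i}+\sqrt{q_j})$. The Cauchy--Schwarz inequality and \eqref{eq:elliptic} give
\begin{align}
\sum_{ij\in E}|p_i-p_j|\le2\ell|S|\sqrt{\Delta/t},\qquad\frac12\sum_{i,j}P_s(i,j)|p_i-p_j|\le2\ell|S|\sqrt{s/t}.
\end{align}
Therefore
\begin{align}\label{eq:coarea}
\int_0^1\chi(\{p>z\})\,dz\le6\Delta\ell|S|\sqrt{s/t}.
\end{align}

\emph{Step 2: growth inside a fixed set $D$.} Partition $G$ into connected \emph{cells} with sizes between $2N$ and $3\Delta N$. To do so, repeatedly cut off a minimal descendant subtree with at least $2N$ vertices from a rooted spanning tree, and join the remainder to the last cell.

A \emph{$D$-track} is a track that is in $D$ at time $s$. A \emph{seed} is a $D$-track that starts in $B$. Let $b$ be the number of seeds. Then $\E b\le\theta|D|$ and $\E(|B\cap D|-b)^+\le\theta P_s(D,D^c)$. Let $I_u$ be the number of infected $D$-tracks at time $u$, so that $I_s=|\xi_s^B\cap D|$. Call a cell \emph{pure} at time $u$ if it holds only $D$-tracks. Let $c_u\le b$ be the number of pure cells that hold a seed.

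Condition on $B$ and on all clocks except the blue ones. At most $I_u/(2N)$ pure cells are fully infected. Every other pure cell with a seed contains a link between an infected and an uninfected $D$-track. Put $Z_u=(Nb-I_u)^+$. While $Z_u>0$, it decreases by one at rate at least
\begin{align}
c_u-b/2\ge Z_u/(2N)-(b-c_u).
\end{align}
The right side is nonpositive when $Z_u=0$. Gr\"onwall's inequality now gives
\begin{align}
\E Z_s\le N\theta|D|e^{-s/(2N)}+2N\sup_{u\le s}\E(b-c_u).
\end{align}

Let $D_u$ be the set occupied by the $D$-tracks at time $u$. Its symmetric difference with $D$ has mean size $2P_{s-u}(D,D^c)\le2P_s(D,D^c)$, so $\E|\partial D_u|\le\chi(D)$. An impure cell that holds a $D$-track contains a link of $\partial D_u$. Also, $b-c_u$ is at most the number of seeds in impure cells plus the number of pairs of seeds that share a cell. Since $B$ is independent of the tracks, $\E(b-c_u)\le3\Delta N\theta(\chi(D)+\theta'|D|)$. Altogether,
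\begin{align}
\E\big(N|B\cap D|-|\xi^B_s\cap D|\big)^+\le\theta\big(Ne^{-s/(2N)}+6\Delta N^2\theta'\big)|D|+7\Delta N^2\theta\,\chi(D).
\end{align}
Take $D=\{p>z\}$, integrate over $z\in[0,1]$, and use \eqref{eq:coarea} and $p(\cN)=|S|$.
\end{IEEEproof}

\subsection{Anchors}
\begin{lemma}\label{lem:anchor}
For every $\varepsilon\in(0,1/2)$, there are a time $\tau$ with $1\le\tau\le(\Delta\ell/\varepsilon)^C$ and a set $\cA\subseteq\cN$ of anchors such that
\begin{align}
\pi_u(x,x)&\ge1-\varepsilon&&\text{for all }x\in\cA\text{ and }u\in[\tau,2\tau],\label{eq:anchor}\\
P_\tau(W,W)&\le\tfrac34|W|&&\text{for all }W\subseteq\cN\setminus\cA.\label{eq:escape}
\end{align}
\end{lemma}

\begin{IEEEproof}
We choose the following parameters, in this order:
\begin{gather*}
\gamma=\frac1{6400\ell},\qquad J=\lceil2\ell/\gamma\rceil,\qquad N_1=\lceil100\log(2/\gamma)\rceil,\qquad\alpha=100\log(24J/\varepsilon),\qquad\eta=e^{-\alpha}/\alpha,\\
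\theta_0=\min\Big\{\gamma,\frac{\eta}{18\Delta N_1^2}\Big\},\qquad N_0=\lceil8\alpha/\theta_0\rceil,\qquad s=2N_0\log(3N_0/\eta),\qquad t=(126\Delta^2N_0^2\ell/\eta)^2s .
\end{gather*}
They are all at most $(\Delta\ell/\varepsilon)^C$. They satisfy $t\ge100s$, $\kappa(N_1,\theta_0)\le\eta$ and $\kappa(N_0,0)\le\eta$.

If $n<2N_0$, take $\cA=\cN$ and $\tau=n/\varepsilon$. Then \eqref{eq:anchor} follows from Markov's inequality for the time to infect all of $\cN$. Otherwise, put $\tau=2(J+1)(s+t)$, and let $\cA$ be the set of all $x$ that satisfy \eqref{eq:anchor}. It suffices to show that every set $W$ with $P_\tau(W,W)>\frac34|W|$ contains an anchor. Fix such a set and write $P=P_t$. Since $t\le\tau$, we have $P(W,W)>\frac34|W|$.

\emph{Step 1: an expanding subset.} We use an extremal choice of the kind used to find expanders in graphs \cite{ks}. Let $U\subseteq W$ be a nonempty set that maximizes $P(U,U)/|U|-\log|U|/(4\ell)$. Then $\psi:=P(U,U)/|U|\ge1/2$, and every nonempty $S\subseteq U$ satisfies
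\begin{align}
P(S,S)\le|S|\Big(\psi-\frac1{4\ell}\log\frac{|U|}{|S|}\Big).
\end{align}
Applying this to $U\setminus\{x\}$ gives $2P(x,U)\ge\psi$. Applying it to $S$ and $U\setminus S$ gives $2P(S,U\setminus S)\ge|S|\log(|U|/|S|)/(4\ell)$. Hence
\begin{align}\label{eq:expander}
P(x,U)\ge\tfrac14\quad(x\in U),\qquad P(S,U\setminus S)\ge8\gamma|S|\quad(S\subseteq U,\ |S|\le0.99|U|).
\end{align}

Fix such an $S$, and put $p=P\one_S$. Define
\begin{align}
S^-=\{y\in S:p(y)<0.01\},\qquad S^+=\{y\in U\setminus S:p(y)\ge0.01\},\qquad\Gamma=\sum_{y\in U\setminus S}\min\{1,100p(y)\}.
\end{align}
As $P$ is positive semidefinite, $P(S^-,S^+)^2\le P(S^-,S^-)P(S^+,S^+)\le|S^-|\,\Gamma/100$. Splitting $U$ into $S$, $S^+$ and the rest, we find
\begin{align}
\frac{|S^-|}4\le P(S^-,U)\le\frac{|S^-|}{100}+\frac{\sqrt{|S^-|\,\Gamma}}{10}+\frac{\Gamma}{100}.
\end{align}
This forces $|S^-|\le\Gamma/2$. Also $\Gamma\ge P(S,U\setminus S)\ge8\gamma|S|$. Therefore
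$\sum_{y\in U}\min\{1,100p(y)\}\ge|S|-|S^-|+\Gamma\ge(1+4\gamma)|S|$.
By concavity, $1-e^{-N_1p}\ge(1-\gamma/2)\min\{1,100p\}$. So
\begin{align}\label{eq:gain}
\sum_{y\in U}\big(1-e^{-N_1p(y)}\big)\ge(1+3\gamma)|S| .
\end{align}

\emph{Step 2: a good starting point.} Apply Lemma~\ref{lem:amp} with $S=U$, with $N=N_0$, and with $B$ a uniformly chosen point of $U$. Here $\theta=1/|U|$ and $\theta'=0$. By \eqref{eq:expander}, some $x\in U$ satisfies $\E(N_0/4-P(\xi^x_s,U))^+\le\eta$. In particular, $|U|\ge N_0/4-\eta\ge\alpha/\theta_0$. Put $S_j=\xi^x_{(j+1)(s+t)}\cap U$. By \eqref{eq:liggett},
\begin{align}\label{eq:start}
\E(1-\theta_0)^{|S_0|}\le\E e^{-\theta_0P(\xi^x_s,U)}\le e^{-2\alpha}+\eta .
\end{align}
We will show that $x$ is an anchor.

\emph{Step 3: filling $U$.} Let $\alpha/|U|\le\theta\le\theta_0$. Let $B$ contain each point of $U$ independently with probability $\theta$. Let $S\subseteq U$ satisfy $|S|\le0.99\alpha/\theta$, and put $p=P\one_S$. We use \eqref{eq:sym}, \eqref{eq:liggett}, Lemma~\ref{lem:amp} and \eqref{eq:gain}, in this order, to get
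\begin{align}
\E(1-\theta)^{|\xi^S_{s+t}\cap U|}=\PP(\xi^B_{s+t}\cap S=\emptyset)\le\E e^{-p(\xi^B_s)}\le\E e^{-N_1p(B)}+\alpha\eta\le e^{-\theta(1+3\gamma)|S|}+e^{-\alpha}.
\end{align}
A larger $S$ contains a subset of size $\lfloor0.99\alpha/\theta\rfloor\ge0.98\alpha/\theta$, to which this bound applies. Also $e^{-\theta(1+3\gamma)}\le1-(1+\gamma)\theta$, because $\theta\le\gamma$. So every $S\subseteq U$ satisfies
\begin{align}\label{eq:step}
\E(1-\theta)^{|\xi^S_{s+t}\cap U|}\le\big(1-(1+\gamma)\theta\big)^{|S|}+2e^{-0.98\alpha}.
\end{align}

Let $\theta_j=\max\{\theta_0(1+\gamma)^{-j},\alpha/|U|\}$. By \eqref{eq:start}, \eqref{eq:step} and induction, $\E(1-\theta_j)^{|S_j|}\le2(j+1)e^{-0.98\alpha}$. For $J\le j\le3J$, we have $\theta_j=\alpha/|U|$, and Markov's inequality gives
\begin{align}\label{eq:full}
\PP(|S_j|<0.9|U|)\le8Je^{0.91\alpha-0.98\alpha}\le\varepsilon/3 .
\end{align}

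\emph{Step 4: returning to $x$.} Write $u\in[\tau,2\tau]$ as $2(j+1)(s+t)+u'$, with $J\le j\le3J$ and $0\le u'\le2.02t$. Follow the paths forward from $(x,0)$ and backward from $(x,u)$, each for time $(j+1)(s+t)$. By \eqref{eq:full}, except with probability $2\varepsilon/3$, they reach sets $S,S'\subseteq U$ of size at least $0.9|U|$.

Jensen's inequality for the spectral measure of $\one_U$ gives $P_{u'}(U,U)\ge\psi^{2.02}|U|\ge0.24|U|$. So $P_{u'}(S,S')\ge0.04|U|\ge\alpha$. The clocks in the middle interval are independent of $S$ and $S'$. By \eqref{eq:liggett}, they join $S$ to $S'$ except with probability $e^{-\alpha}\le\varepsilon/3$. Hence $x$ is an anchor.
\end{IEEEproof}

By cutting a time interval into pieces with lengths in $[\tau,2\tau]$, we obtain from \eqref{eq:anchor} that
\begin{align}\label{eq:hold}
\pi_u(x,x)\ge1-\varepsilon u/\tau\qquad(x\in\cA,\ u\ge\tau).
\end{align}

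\subsection{A Static Random Graph on the Anchors}
Let the random walk be \emph{absorbed} at rate $1/\tau$ while it is in $\cA$. Let $\zeta$ be the absorption time. Let $\omega_x$ be the law of the position at absorption, for the walk started at $x$.

\begin{lemma}\label{lem:walk}
For all $x$ and $u$, we have $\PP_x(\zeta>u)\le\sqrt n\,e^{-u/(65\tau)}$. Moreover, if $y,y'\in\cA$, and if $z,z'$ are equal or adjacent in $G^+$, then
\begin{align}\label{eq:flux}
\omega_y(y')=\omega_{y'}(y)\ge\frac{\omega_z(y)\,\omega_{z'}(y')}{401\ell}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $Q(f)=\langle f,(I-P_\tau)f\rangle$, so that $0\le Q(f)\le\|f\|_2^2$. Cheeger's inequality for killed chains \cite{ls} says the following. If $P_\tau(W,W^c)\ge c|W|$ for all $W\subseteq\cA^c$, then $Q(f)\ge\frac{c^2}2\|f\|_2^2$ for all $f$ supported on $\cA^c$. By \eqref{eq:escape}, we may take $c=1/4$. For any $f$, it follows that
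\begin{align}
\|f\one_{\cA^c}\|_2^2\le32Q(f-f\one_\cA)\le64\tau\cE(f)+64\|f\one_\cA\|_2^2 .
\end{align}
So the symmetric matrix $\tau^{-1}\mathrm{diag}(\one_\cA)-\cL$ has all eigenvalues at least $1/(65\tau)$. This gives the tail bound, and hence $\E_x\zeta\le100\tau\ell$.

Let $g$ be the inverse of this matrix. It is the Green function of the absorbed walk, and its entries are at most $100\tau\ell$. For $y\in\cA$, we have $\omega_x(y)=g(x,y)/\tau$. This proves the symmetry in \eqref{eq:flux}.

Suppose that $z\neq z'$. Replace the edge $zz'$ by two edges of rate $2a_{zz'}$ through a new vertex $m$. This does not change $g$ on $\cN\times\cN$, as one sees by eliminating $m$. Moreover, $g(m,y)=\frac12(g(z,y)+g(z',y))$ for $y\in\cN$. By \eqref{eq:elliptic},
\begin{align}
g(m,m)=\frac1{4a_{zz'}}+\frac{g(z,m)+g(z',m)}2\le\frac14+100\tau\ell .
\end{align}
The strong Markov property at the first visit to $m$ gives $g(y,y')\ge g(y,m)g(m,y')/g(m,m)$. This implies \eqref{eq:flux}. If $z=z'$, use the last inequality with $m=z$.
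\end{IEEEproof}

For $\beta>0$, let $\cH(\beta)$ be the random graph on $\cA$ in which each pair $yy'$ is an edge independently with probability $1-e^{-\beta\omega_y(y')}$. The union of independent copies of $\cH(\beta)$ and $\cH(\beta')$ is a copy of $\cH(\beta+\beta')$. For a graph $F$, we write $F[A]$ for the set $A$ together with its neighbors.

\begin{lemma}\label{lem:graph}
For every $\delta\in(0,1)$, there are positive integers $R\le e^{C\sqrt\ell}$ and $\beta\le\delta^{-6}e^{C\sqrt\ell}$, depending only on $n$ and $\delta$, with the following property. Let $x,x'$ be equal or adjacent in $G^+$. Let $Y\sim\omega_x$, $Y'\sim\omega_{x'}$ and $\cH=\cH(\beta)$ be independent. Then $\PP(\mathrm{dist}_\cH(Y,Y')>R)\le\delta^2$.
\end{lemma}

\begin{IEEEproof}
Put
\begin{align}
L=\lceil e^{\sqrt\ell}\rceil,\qquad k_*=\lfloor\sqrt\ell\rfloor+1,\qquad\eta=\delta^22^{-k_*}/3,\qquad\beta_0=\lceil1604\,\ell L^3/\eta^3\rceil .
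\end{align}
Let $F_1,F_2,\ldots$ be independent copies of $\cH(\beta_0)$. Let $d_k$ and $B_k(y,r)$ denote distances and balls in $F_1\cup\dots\cup F_k$. Put $R_0=0$ and $R_{k+1}=4R_k+1$. Define
\begin{align}
\delta_k=\max_{x,x'}\PP\big(d_k(Y,Y')>R_k,\ |B_k(Y,R_k)|<L^k\big),
\end{align}
where $x,x'$ range over equal or adjacent pairs. Clearly $\delta_0=0$. We will prove that
\begin{align}\label{eq:delta}
\delta_{k+1}\le2\delta_k+3\eta .
\end{align}
This gives $\delta_{k_*}\le\delta^2$. Since $L^{k_*}>n$, the lemma then follows with $R=R_{k_*}$ and $\beta=k_*\beta_0$.

Condition on $F_1,\ldots,F_k$. Call an anchor $y$ \emph{large} if $|B_k(y,R_k)|\ge L^k$. For a position $z$, call $y$ \emph{$z$-heavy} if $\omega_z(B_k(y,2R_k))\ge\eta/(2L)$. Let $D_z$ be the set of large anchors that are not $z$-heavy. Call $z$ \emph{rich} if $\omega_z(D_z)\ge\eta$. For given anchors and positions, each of the following statements holds with probability at least $1-\eta$ over $F_{k+1}$.

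\emph{(a) If $y$ is $x$-heavy and $y'$ is $x'$-heavy, then $d_{k+1}(y,y')\le R_{k+1}$.}

This is clear if the balls $B_k(y,2R_k)$ and $B_k(y',2R_k)$ meet. Otherwise, by \eqref{eq:flux}, the probability that $F_{k+1}$ has no edge between them is at most $\exp(-\beta_0\eta^2/(1604\ell L^2))\le e^{-L/\eta}\le\eta/L$.

\emph{(b) Let $z'$ be rich. Suppose that $y=z'$, or that $y$ is $z$-heavy for some $z$ equal or adjacent to $z'$. Then $|B_{k+1}(y,R_{k+1})|\ge L^{k+1}$.}

To see this, put $A=B_k(y,2R_k)$ and $\nu=\eta/(802\ell L)$. In both cases, $\sum_{a\in A}\omega_a(y')\ge\nu\,\omega_{z'}(y')$ for all anchors $y'$. In the second case this follows from \eqref{eq:flux}. So $F_{k+1}[A]$ stochastically contains the union of $L$ independent samples, each of which includes every $y'$ independently with probability $1-\exp(-\beta_0\nu\,\omega_{z'}(y')/L)$.

From each sample in turn, we try to select a point of $D_{z'}$ at $d_k$-distance more than $2R_k$ from the points already selected. Those points are not $z'$-heavy, so they exclude $\omega_{z'}$-mass at most $\eta/2$. Mass at least $\eta/2$ remains available. Each selection therefore fails with probability at most $\exp(-\beta_0\nu\eta/(2L))\le\eta/L$. If none fails, then $B_{k+1}(y,3R_k+1)$ contains $L$ disjoint balls, each of size at least $L^k$. This proves (b).

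Now generate $Y$ by running the absorbed walk from $x$, independently of the graphs. Let $Z$ be the first position on this walk that is not rich, if there is one. By the strong Markov property, the event that $Z$ exists and $Y\in D_Z$ has probability at most $\eta$. The event that $x'$ is not rich and $Y'\in D_{x'}$ also has probability at most $\eta$. Suppose that neither event occurs, and that $Y$ and $Y'$ are large. There are four cases.
\begin{itemize}
\item If $Z$ does not exist, then $Y$ itself is rich, and (b) applies to $Y$.
\item If $Z\ne x$, then $Y$ is $Z$-heavy. The position visited just before $Z$ is rich and adjacent to $Z$. So (b) applies to $Y$.
\item If $Z=x$ and $x'$ is rich, then $Y$ is $x$-heavy, and (b) applies to $Y$.
\item If $Z=x$ and $x'$ is not rich, then $Y$ is $x$-heavy and $Y'$ is $x'$-heavy. So (a) applies.
\end{itemize}
Thus the event in the definition of $\delta_{k+1}$ occurs with both $Y$ and $Y'$ large with probability at most $3\eta$. That event implies $d_k(Y,Y')>R_k$. So it occurs with $Y$ or $Y'$ not large with probability at most $2\delta_k$. This proves \eqref{eq:delta}.
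\end{IEEEproof}

\subsection{Simulating the Random Graph}
We now fix all parameters. Put $w=\lceil3000\ell^2\rceil$ and $\delta=1/(200w)$. Take $R$ and $\beta$ from Lemma~\ref{lem:graph}, and put
\begin{align}
K=\lceil2000\ell\rceil,\qquad M=2K(K\beta R+1),\qquad\varepsilon=\frac{\delta}{7M}.
\end{align}
These depend only on $n$, and $1/\varepsilon\le e^{C\sqrt\ell}$. Take $\tau$ and $\cA$ from Lemma~\ref{lem:anchor} for this $\varepsilon$. There is no circularity, because $R$ and $\beta$ do not depend on $\tau$ or $\cA$. Finally, put
\begin{align}
T=K\tau,\qquad T_*=M\tau\le\Delta^Ce^{C\sqrt\ell}.
\end{align}

The chain infects all of $\cN$ in mean time at most $n/2$, and the source has total rate $2\Delta$ in our units. So the mean time to termination is at most $n$, and $v_i\le2\Delta n\lambda_e/\lambda$. This already proves \eqref{eq:main} if $n\le1/\varepsilon$. From now on, we assume that $n>1/\varepsilon$.

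Write $x\approx y$ if $\pi_u(x,y)\ge1-4\delta$ for all $u\in[2T_*,4T_*]$. This relation is symmetric by \eqref{eq:sym}.

\begin{lemma}\label{lem:link}
If $x,x'$ are equal or adjacent in $G^+$, then $x\approx x'$. Moreover, $\omega_x(\{y:x\approx y\})\ge1-\delta$ for every $x$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:walk}, $\PP_x(\zeta>T)\le n^{-30}$. So, for $A,B\subseteq\cA$,
\begin{align}
\sum_{a\in A}\omega_a(B)\le\frac1\tau\int_0^TP_u(A,B)\,du+n^{-29}\le K\max_{u\le T}P_u(A,B)+\varepsilon .
\end{align}
Let $F_1,F_2,\ldots$ now be independent copies of $\cH(1/K)$. We claim that
\begin{align}\label{eq:hop}
\pi_{2T}(A,B)\ge\PP(F_1[A]\cap B\ne\emptyset)-3K\varepsilon .
\end{align}
If $A$ and $B$ meet, this follows from \eqref{eq:hold}. Otherwise, the probability on the right is $1-\exp(-\sum_{a\in A}\omega_a(B)/K)$. In that case, apply \eqref{eq:liggett} at the maximizing time $u$, and then apply \eqref{eq:hold} to an infected point of $B$ for the remaining time $2T-u$.

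By the Markov property and \eqref{eq:hop}, applied to the set $\xi^A_{2mT}\cap\cA$,
\begin{align}
\pi_{2(m+1)T}(A,B)\ge\PP\big(\xi^A_{2mT}\cap F_{m+1}[B]\neq\emptyset\big)-3K\varepsilon=\E\,\pi_{2mT}(A,F_{m+1}[B])-3K\varepsilon .
\end{align}
By induction, $\pi_{2mT}(A,B)\ge\PP(F_m[\cdots F_1[A]\cdots]\cap B\ne\emptyset)-3Km\varepsilon$.

Take $m=K\beta R$. The union of each block of $K\beta$ consecutive graphs is a copy of $\cH=\cH(\beta)$. Breadth-first search in $\cH$ never examines a pair twice, so its $r$th round can take its edges from the $r$th block. Hence the ball of radius $R$ around $A$ in $\cH$ is stochastically contained in $F_m[\cdots F_1[A]\cdots]$. For anchors $y',y$, we conclude that
\begin{align}\label{eq:sim}
\pi_{2mT}(y',y)\ge\PP(\mathrm{dist}_\cH(y',y)\le R)-2M\varepsilon .
\end{align}

Let $u\in[T_*,4T_*]$, so that $u-2mT\ge2T$. Follow the track from $x'$ until it is absorbed at $Y'\sim\omega_{x'}$, using independent randomness for the absorption. By \eqref{eq:hold}, we have $\zeta\le T$ and $Y'\in\xi^{x'}_{u-2mT}$, except with probability $n^{-30}+4M\varepsilon$. Together with \eqref{eq:sim} and $7M\varepsilon=\delta$, this gives
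\begin{align}
\pi_u(x',y)\ge\PP(\mathrm{dist}_\cH(Y',y)\le R)-\delta\qquad(y\in\cA).
\end{align}

By Lemma~\ref{lem:graph} and Markov's inequality, the right side is at least $1-2\delta$ on a set of anchors $y$ of $\omega_x$-mass at least $1-\delta$. This set does not depend on $u$. The case $x'=x$ gives the second claim. Since $2\delta<1$, some anchor $y$ works for both $x$ and $x'$. For $u\in[2T_*,4T_*]$, we then have $\pi_u(x,x')\ge\pi_{u/2}(x,y)\,\pi_{u/2}(y,x')\ge1-4\delta$.
\end{IEEEproof}

\subsection{Recovering from Failures}
Let $d_*$ be the graph distance on $\cN$ defined by the relation $\approx$. By Lemma~\ref{lem:link}, it is at most the distance in $G^+$. Each step in this graph can fail, and over a long distance some steps will. The next lemma shows that a failure does not carry the infection far away.

\begin{lemma}\label{lem:drift}
For every $x$ and every $u\le4T_*$, we have $\PP(d_*(x,\xi^x_u)>w)\le n^{-10}$.
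\end{lemma}

\begin{IEEEproof}
We first bound the displacement of a track by an argument of John--Nirenberg type. From any starting point, the walk is absorbed within $d_*$-distance $1$ with probability at least $1-\delta$. Suppose that it reaches distance $3$ before absorption. Then, with conditional probability at least $1-\delta$, it is absorbed at distance at least $2$ from its start. So it reaches distance $3$ with probability at most $\delta/(1-\delta)\le1/e$.

Each jump has $d_*$-length at most $1$. By the strong Markov property, the walk reaches distance $3j$ before absorption with probability at most $e^{-j}$. Given its trajectory, the walk avoids absorption up to time $\tau$ with probability at least $1/e$. So a walk without absorption reaches distance $3j$ by time $\tau$ with probability at most $e^{1-j}$.

A \emph{piece} is a track followed either for time $\tau$ or until absorption. Taking $j=\lceil21\ell\rceil$, we see that a piece stays within distance $66\ell$ of its start, except with probability $n^{-20}$.

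We now define stopping times $u_k$ and anchors $y_k\in\xi^x_{u_k}$. Follow the track from $x$ until absorption to obtain $(y_0,u_0)$. Given $(y_k,u_k)$, follow the track from there for time $\tau$. If some path joins $(y_k,u_k)$ to $(y_k,u_k+\tau)$, put $(y_{k+1},u_{k+1})=(y_k,u_k+\tau)$. Otherwise, declare a failure and continue along the track until absorption, which defines $(y_{k+1},u_{k+1})$.

The first $4M+1$ steps take us past time $4T_*$. Each fails with conditional probability at most $\varepsilon$. So the probability of at least $20\ell$ failures is at most $((4M+1)\varepsilon)^{20\ell}\le n^{-20}$. At most $8M+3$ pieces are involved, each starting at a stopping time. Since $M\le n$, with probability at least $1-n^{-10}$ there are fewer than $20\ell$ failures and every piece stays within distance $66\ell$ of its start.

At time $u$, one of the pieces is running, and its position is in $\xi^x_u$. The anchor changes only at a failure, and then by two pieces. So this position is within distance $(40\ell+3)\cdot66\ell\le w$ of $x$.
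\end{IEEEproof}

\begin{lemma}\label{lem:reach}
If $u\ge8T_*(d_*(x,y)+3w)$, then
\begin{align}
\PP(y\in\xi^x_u)\ge\tfrac12,\qquad\PP\big(d_*(y,\xi^x_u)>8w\ell\big)\le2n^{-8}.
\end{align}
\end{lemma}

\begin{IEEEproof}
If $u\ge n^2$, then $\PP(\xi_u^x\ne\cN)\le\PP(\mathrm{Poisson}(2n^2)<n)\le n^{-8}$, and we are done. Otherwise, cut $[0,u]$ into $m=\lfloor u/(2T_*)\rfloor\le n^2$ phases with lengths in $[2T_*,4T_*]$.

At the start of a phase, let $z$ be an infected position closest to $y$, and let $d=d_*(y,z)$. By the definition of $d_*$, and because $y\approx y$, the distance after the phase is at most $(d-1)^+$ with probability at least $1-4\delta$. Call the phase \emph{bad} if this distance exceeds $d+w$. By Lemma~\ref{lem:drift} applied to $z$, the probability that any phase is bad is at most $n^{-8}$.

After $j$ phases, let $\Phi_j=e^{d_*(y,\xi)/w}$ if $y\notin\xi$ and no phase has been bad, and let $\Phi_j=0$ otherwise. Since $4e\delta\le1/(16w)$,
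\begin{align}
\E\Phi_{j+1}\le(e^{-1/w}+4e\delta)\,\E\Phi_j+4e\delta\le\Big(1-\frac1{4w}\Big)\E\Phi_j+\frac1{16w}.
\end{align}
As $m\ge4(d_*(x,y)+3w)$, we obtain $\E\Phi_m\le e^{-3}+1/4\le0.3$. Both claims follow from Markov's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $i$, and fix $r$ with $\lambda_0(\cB_i(r))>0$. In our time units, the source rates are $\hat\lambda_0=2\Delta\lambda_0/\lambda$. Let $f(x)\le n$ be the mean time to termination from $\{x\}$. By monotonicity, the mean time from any set containing $x$ is at most $f(x)$. Put
\begin{align}
\mathcal Z=\{x:d_*(i,x)\le8w\ell\},\quad f_*=\max_{x\in\mathcal Z}f(x),\quad u_1=8T_*(r+8w\ell+3w),\quad u_2=u_1+\frac1{\hat\lambda_0(\cB_i(r))}.
\end{align}

Start the chain from $x\in\mathcal Z$. The random variable $V=\int_{u_1}^{u_2}\hat\lambda_0(\xi^x_u\cap\cB_i(r))\,du$ lies in $[0,1]$. By Lemma~\ref{lem:reach}, its mean is at least $1/2$. So the chain is terminated by time $u_2$ with probability at least $\E(1-e^{-V})\ge1/4$. By the same lemma, $\xi^x_{u_2}$ meets $\mathcal Z$ except with probability $2n^{-8}$. The Markov property at time $u_2$ gives
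\begin{align}
f_*\le u_2+\tfrac34f_*+2n^{-7}.
\end{align}
Hence $f(i)\le f_*\le4u_2+1$. Returning to the original time units, we obtain from \eqref{eq:dual} that
\begin{align}
v_i\le\frac{\lambda_e}{\lambda}\left(\Delta^Ce^{C\sqrt{\log n}}(r+1)+\frac{4\lambda}{\lambda_0(\cB_i(r))}\right).
\end{align}
Choosing the radius that attains $\rho_i$ proves \eqref{eq:main}.
\end{IEEEproof}

\section{Discussion}
\begin{remark}
Fix $\Delta\ge3$. Consider the supremum of $\bar v/\bar v^{\rm st}$ over connected networks with at most $n$ positions, degrees at most $\Delta$ and admissible mobility. Theorems~\ref{thm:main} and~\ref{thm:tree} show that it is $\exp(\Theta(\sqrt{\log n}))$. The answer is the same if we allow only local mobility and a uniform source, or if we maximize $v_i/v_i^{\rm st}$ instead. So the improvement of the average seen in the small examples of \cite{su} is not a general law. However, in this class mobility never worsens the polynomial order of the age.
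\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also describes the benefit of mobility. If $G$ is connected, the mobility is admissible, and $\Delta$ and $\Lambda/\lambda$ are $n^{o(1)}$, then $v_i=n^{\pm o(1)}\rho_i\lambda_e/\lambda$. At this precision, an exchange link counts as a gossip link. For example, take a ring with a uniform source, and add exchanges at rate $\lambda$ along a random perfect matching. With high probability, $G^+$ has diameter $O(\log n)$ \cite{bc}. The age then falls from $\Theta(\sqrt n)$ to at most $\exp(O(\sqrt{\log n}))$.
\end{remark}

\begin{remark}
The results are asymptotic, and the constants in the proofs are large. We have not determined the best constant in the exponent of \eqref{eq:price}, or the best exponent in Theorem~\ref{thm:poly}. Connectivity of the gossip graph is used in Lemma~\ref{lem:amp}, so Theorem~\ref{thm:main} does not cover the disconnected networks of \cite{su}.
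\end{remark}

\end{document}
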